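# Testing weak optimality of a given basis in interval linear programming: the sharp cost of ignoring dependency, NP-hardness proof and algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a given basis is optimal for some scenario of an interval linear program. The error of a test is measured by the factor by which the radii must be inflated to justify a positive answer. For programs with inequality constraints, nonnegative variables and equal positive radii, one linear system achieves the factor 2, and every smaller constant factor is NP-hard. For positive radii with cross ratios at most $\kappa\ge1$, the threshold is exactly $1+\sqrt\kappa$. For radii proportional to the absolute values of the coefficients, every constant factor is NP-hard.

The algorithm rests on a bound for the error caused by ignoring the dependency between the primal and dual constraints. The bound needs no regularity assumption. It also lets us enclose the optimal solution set of any interval linear program with $m$ constraints and $n$ variables in $(2/\eta)^{O(m+n)}$ polyhedra. All their points become weakly optimal once every radius, including the zero ones, is increased by $\eta$ times the largest radius.

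## 1 Introduction

This paper is about the following question:

"*Which bases and solutions of an interval linear program are optimal for some scenario, and how accurately can linear systems recognize them?*"

Rada, Hladík and Garajová [14] gave an exact test for a *given solution*, which is polynomial for inequality constraints. They trace the difficulty of weak optimality to the *dependency problem*: the same uncertain matrix occurs in the primal and in the dual constraints. Their linearization needs the primal solution to be fixed. It is therefore unavailable when only a basis is given, or when the whole optimal solution set is wanted. The usual remedy is to let the two copies of the matrix vary independently.

We set out

- to bound the resulting error in terms of the radii alone,
- to derive a polynomial approximate test for a basis, for inequality constraints, nonnegative variables and positive radii,
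- to prove that no polynomial test has a better constant factor unless P = NP,
- to enclose the optimal solution set with a guarantee.

**Structure of the paper.** Section 1.1 states the problems, Section 1.2 discusses earlier work, and Section 1.3 introduces the decoupled system. Section 2 describes optimal pairs by cuts in a network. The main results are the lower bound in Section 3 (Theorem 1) and the matching upper bound in Section 4 (Theorem 2 and Corollary 2). Section 4 also treats the whole optimal solution set.

### 1.1 Notation, intervals and interval linear programming

Absolute values and inequalities are entrywise. The vector of ones is $e$, the $i$th row of $A$ is $A_i$, and $\|x\|=e^T|x|$.

**Definition 1 (Interval linear program).** Let rational midpoints $A^c,b^c,c^c$ and nonnegative rational radii $A^\Delta,b^\Delta,c^\Delta$ be given, with $A^c$ of size $m\times n$. Each row is declared an equation or an inequality, and each variable is declared free or nonnegative. For $t\ge0$, a *scenario* of $\mathit{ILP}_t$ is a linear program
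$$\min c^Tx\quad\text{s.t.}\quad A_ix=b_i\ \text{ or }\ A_ix\ge b_i\quad(i=1,\dots,m),$$
with the declared sign restrictions, in which
$$|A-A^c|\le tA^\Delta,\qquad |b-b^c|\le tb^\Delta,\qquad |c-c^c|\le tc^\Delta .$$
The given program is $\mathit{ILP}_1$. It is *canonical* if it has only inequalities and nonnegative variables. The set of points optimal for some scenario of $\mathit{ILP}_t$ is denoted by $\mathcal S_t$. The points of $\mathcal S_1$ are *weakly optimal*.

**Definition 2 (Patterns and bases).** A *pattern* $(I,J)$ consists of a set $I$ of rows containing all equations and a set $J$ of columns containing all free variables.

a) A pair $(x,y)$ *fits* the pattern if $x$ obeys the sign restrictions, $y_i\ge0$ for all inequalities, $x$ vanishes outside $J$, and $y$ vanishes outside $I$.

b) A fitting pair is *$(I,J)$-optimal* for a scenario if $Ax\ge b$ with equality on $I$, and $A^Ty\le c$ with equality on $J$.

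c) A pattern with $|I|=|J|$ is a *basis*. It is *optimal* for a scenario if $A_{IJ}$ is nonsingular and an $(I,J)$-optimal pair exists. It is *weakly optimal* if it is optimal for some scenario of $\mathit{ILP}_1$. Put
$$t^*=\inf\{t:\ (I,J)\text{ is optimal for some scenario of }\mathit{ILP}_t\}.$$

By complementary slackness, $x$ is optimal for a scenario if and only if $(x,y)$ is $(I,J)$-optimal for some $y$ and some pattern. If all radii equal 1, then $t^*$ is the entrywise distance from the midpoint program to the programs for which the basis is optimal.

**Definition 3 (Cross ratio).** Consider all $2\times2$ submatrices of
$$\begin{pmatrix}A^\Delta& b^\Delta\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}A^\Delta\\ (c^\Delta)^T\end{pmatrix}.$$
The *cross ratio* of the radii is the least $\kappa\ge0$ such that, in each submatrix, the product along either diagonal is at most $\kappa$ times the product along the other. It is $\infty$ if there is no such $\kappa$.

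The cross ratio does not change when rows or columns are rescaled. It is at most 1 for equal radii, and at most $k^2$ if all radii lie in $[1,k]$.

**Our problems**

**(P1)** Fix a factor $\rho\ge1$. Given a program and a basis, answer *yes* if the basis is weakly optimal and *no* if $t^*>\rho$. Either answer is allowed otherwise.

**(P2)** Given a program, find a finite union of polyhedra that contains $\mathcal S_1$ and whose points all become weakly optimal after a controlled widening of the intervals.

### 1.2 Related work

Testing a basis and tightly enclosing $\mathcal S_1$ are long-standing questions of the area; see Hladík [10, 11]. Garajová and Hladík [7] study enclosures obtained from decoupled optimality conditions, decomposed by orthants or by complementarity. They also show that deciding $\mathcal S_1\neq\emptyset$ is NP-hard [8]. Buchheim and Duer [4] classify the exact complexity of related inverse problems. We know of no earlier constant-factor guarantee, or approximation threshold, for (P1) or (P2) with an interval matrix.

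Several of our ingredients come from elsewhere.

- The inequalities of Lemma 1 are essentially the bipartite case of Hladík's description of the symmetric solution set [9]. Our proof by flows extends the row scaling of [14] to columns.
- Kahan, Parlett and Jiang [12] showed that compatible left and right residuals can be removed simultaneously at no extra cost in the spectral norm. For general componentwise bounds, structured and unstructured backward errors can be arbitrarily far apart [18].
- The cross ratio is the quantity behind Birkhoff's contraction coefficient [3].
- Encoding two-prover games as bilinear programs is a known source of inapproximability [2].

### 1.3 The decoupled system and counterexamples

For a pair $(x,y)$, put
$$r=A^cx-b^c,\quad p=A^\Delta|x|+b^\Delta,\qquad s=(A^c)^Ty-c^c,\quad q=(A^\Delta)^T|y|+c^\Delta .$$
The *decoupled system* of a pattern $(I,J)$ requires that $(x,y)$ fit the pattern and that
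$$r\ge-p,\qquad r_i\le p_i\quad(i\in I),\tag{1a}$$
$$s\le q,\qquad s_j\ge-q_j\quad(j\in J),\tag{1b}$$
$$|(c^c)^Tx-(b^c)^Ty|\le(c^\Delta)^T|x|+(b^\Delta)^T|y|.\tag{1c}$$
The system is linear once the signs of $x$ and $y$ are fixed.

Conditions (1a) and (1b) are the Oettli–Prager conditions [13] for the primal and the dual separately. A pair that is $(I,J)$-optimal for a scenario of $\mathit{ILP}_1$ satisfies them. It also satisfies (1c), because $c^Tx=y^TAx=b^Ty$. The converse fails.

**Example 1.** Take two equations and two free variables, with $A^c=0$, $A^\Delta=ee^T$ and crisp $b=c=(1,-1)^T$. The pair $x=y=e/2$ satisfies (1). A common matrix would need $A_{11}+A_{12}=2$ and $A_{12}+A_{22}=-2$. Hence $A_{11}-A_{22}=4$, which requires $t\ge2$.

System (1) contains both complementarity and the zero duality gap. In classical linear programming either one makes the other redundant. After decoupling, dropping either one makes the error unbounded.

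**Example 2.** Let all radii equal a small $\varepsilon>0$.

a) Take the midpoint program $\min -x$ s.t. $0x\ge1$, $x\ge0$. The pair $x=y=1/\varepsilon$ satisfies (1a) and (1b). Yet no scenario has an optimum while the radii are below 1.

b) Take the midpoint program $\min x_1+x_2$ s.t. $x_1+0x_2\ge1$, $x\ge0$. The pair $x=(1,\varepsilon)^T$, $y=1$ is primal and dual feasible and satisfies (1c). Optimality of $x$ requires $A_{11}c_2=A_{12}c_1$, which is impossible while the radii are below $1/3$.

## 2 Auxiliary results – optimal pairs and network flows

Fix a pair $(x,y)$. Its *network* has a vertex for each row $i$, a vertex for each column $j$, and one more vertex $o$. The undirected edges have capacities
$$u_{ij}=|y_i|A^\Delta_{ij}|x_j|,\qquad u_{io}=|y_i|b^\Delta_i,\qquad u_{oj}=c^\Delta_j|x_j|.$$
The vertices have supplies
$$d_i=-y_ir_i,\qquad d_j=x_js_j,\qquad d_o=(c^c)^Tx-(b^c)^Ty,$$
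which sum to zero. For a vertex set $S$, let $d(S)$ be its total supply, $u(S)$ the total capacity inside $S$, and $u(S,\bar S)$ the total capacity between $S$ and its complement.

**Lemma 1 (cf. [9]).** *A pair fitting $(I,J)$ is $(I,J)$-optimal for some scenario of $\mathit{ILP}_t$ if and only if (1a) and (1b) hold with $tp,tq$ in place of $p,q$, and*
$$|d(S)|\le t\,u(S,\bar S)\quad\text{for every vertex set }S.\tag{2}$$
*A witnessing scenario can be found by one maximum flow computation.*

*Proof.* By Gale's theorem [6], condition (2) holds if and only if there is a flow with net outflow $d_v$ at every vertex $v$ and absolute value at most $tu$ on every edge.

Write a scenario as $(A^c+E,\ b^c+\beta,\ c^c+\gamma)$ and define
$$f_{i\to j}=y_iE_{ij}x_j,\qquad f_{o\to i}=y_i\beta_i,\qquad f_{j\to o}=\gamma_jx_j.\tag{3}$$
This flow respects the capacities $tu$. Its net outflow at row $i$ equals $d_i$ exactly when $y_i(Ax-b)_i=0$. Its net outflow at column $j$ equals $d_j$ exactly when $x_j(A^Ty-c)_j=0$. The condition at $o$ follows from the others. This proves the necessity of (2), and that of the other conditions is immediate.

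Conversely, take a feasible flow. Use (3) to define $E_{ij}$ where $y_ix_j\ne0$, $\beta_i$ where $y_i\ne0$, and $\gamma_j$ where $x_j\neq0$. Then all rows with $y_i\neq0$ and all columns with $x_j\ne0$ hold as equations.

For a row with $y_i=0$, we may still choose $\beta_i$ and the entries $E_{ij}$ with $x_j\ne0$. They affect no other primal or dual constraint, and they can give $(Ax-b)_i$ any value in $[r_i-tp_i,r_i+tp_i]$. By (1a), this interval contains an admissible value. Columns with $x_j=0$ are treated in the same way using (1b). The remaining entries of $E$ are set to zero. ∎

**Lemma 2.** *Let $(I,J)$ be a basis such that $A_{IJ}$, $b_I$ and $c_J$ have positive radii. If some scenario of $\mathit{ILP}_t$ has an $(I,J)$-optimal pair $(x,y)$, then $t^*\le t$.*

*Proof.* Let $P$ be a permutation matrix on $I\times J$, extended by zeros. The data $(A+\theta P,\ b+\theta Px,\ c+\theta P^Ty)$ leave all slacks of $(x,y)$ unchanged. Fix $t'>t$. For all sufficiently small $\theta>0$, these data form a scenario of $\mathit{ILP}_{t'}$ with a nonsingular basic block. ∎

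## 3 NP-hardness proof

We reduce from Label Cover. An instance consists of a bipartite graph with sides $V,W$ and edge set $F$, label sets $\Sigma_V,\Sigma_W$, and a set of accepted pairs of labels for each edge. Its *value* is the largest fraction of edges accepted under a labelling of the vertices.

**Lemma 3 ([1, 15]; see [5] for regularity).** *For every fixed $\omega>0$, it is NP-hard to distinguish instances of value 1 from instances of value at most $\omega$, even if all vertices of $W$ have the same degree.*

By duplicating labels, we may assume $|V||\Sigma_V|=|W||\Sigma_W|$. Define a square matrix $\Gamma$ with rows $i=(w,a')\in W\times\Sigma_W$ and columns $j=(v,a)\in V\times\Sigma_V$ by
$$\Gamma_{ij}=\frac{|V||W|}{|F|}\cdot\#\{\text{edges }vw\text{ accepting }(a,a')\}.$$
For vectors $\xi$ and $\zeta$ indexed by the columns and rows, write $\xi(v)=\sum_a\xi_{(v,a)}$ and $\zeta(w)=\sum_{a'}\zeta_{(w,a')}$. We use two properties.

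**(G1)** If the value is 1, there are $\xi,\zeta\ge0$ with all $\xi(v)=1/|V|$ and all $\zeta(w)=1/|W|$, such that $g=\Gamma\xi$ satisfies $0\le g\le e$, and $g_i=1$ whenever $\zeta_i>0$.

To see this, take the normalized indicator vectors of a perfect labelling. Then $g_{(w,a')}$ is the fraction of edges at $w$ that accept when $w$ gets the label $a'$.

**(G2)** If the value is at most $\omega$, then $\zeta^T\Gamma\xi\le\omega$ for all $\xi,\zeta\ge0$ with all $\xi(v)\le1/|V|$ and all $\zeta(w)\le1/|W|$.

Indeed, $\Gamma\ge0$, so we may assume that the bounds are equalities. Then $\zeta^T\Gamma\xi$ is the expected fraction of edges accepted by a random labelling.

**Theorem 1.** *Let $\kappa\ge1$ and $1\le\rho<1+\sqrt\kappa$. Problem (P1) with factor $\rho$ is NP-hard for canonical programs with positive radii of cross ratio at most $\kappa$. For $\rho<2$, it is NP-hard even if all radii are equal.*

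*Proof.* Choose rationals $k\in[1,\sqrt\kappa]$ and $\eta>0$ with $(1+k-\eta)/(1+\eta)>\rho$. If $\rho<2$, take $k=1$. We construct a program and a basis such that

- $t^*\le1$ if the value is 1,
- $t^*\ge1+k-\eta$ if the value is at most a suitable constant $\omega$.

Multiplying all radii by $1+\eta$ then proves the theorem.

*Construction.* The basic rows are $(i,\sigma)$ and the basic columns are $(j,\tau)$, where $\sigma,\tau\in\{\pm1\}$. Put $\Delta_{\sigma\tau}=1$ if $\sigma=\tau$, and $\Delta_{\sigma\tau}=k$ otherwise. The basic block has radii $\Delta_{\sigma\tau}$ and midpoints
$$M_{(i,\sigma),(j,\tau)}=\tau\Delta_{\sigma\tau}+\sigma k(1-\Gamma_{ij}).$$
The midpoints of $b_I$ and $c_J$ are zero.

Below, $x$ and $y$ denote the basic parts of a fitting pair, and $x_\tau,y_\sigma$ denote their halves. Let $H>2(1+k)$ be a large integer constant. Add nonbasic rows whose midpoint constraints are
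$$He^Tx\ge H^2,\qquad H\big(e^Tx-2|V|x_\tau(v)\big)\ge0\quad\text{for all }v,\tau.\tag{4}$$
Add nonbasic columns whose midpoint dual constraints are
$$-He^Ty\le-H^2,\qquad -H\big(e^Ty-2|W|y_\sigma(w)\big)\le0\quad\text{for all }w,\sigma.\tag{5}$$
All remaining midpoints are 0, and all radii outside the basic block are 1. Thus all radii lie in $[1,k]$, and the cross ratio is at most $k^2\le\kappa$.

*Value 1.* Take $\xi,\zeta,g$ from (G1), and put $x_\tau=H\xi/2$ and $y_\sigma=H\zeta/2$. Then (4) and (5) hold. Keep all data at their midpoints, except that we add
$$E_{(i,\sigma),(j,\tau)}=-\big(g_i\tau+(1-g_i)\sigma\big)\Delta_{\sigma\tau}\tag{6}$$
to the basic block. This is allowed because $0\le g_i\le1$. The entries of the block become
$$(1-g_i)(\tau-\sigma)\Delta_{\sigma\tau}+\sigma k(1-\Gamma_{ij}).$$
Multiplied by $x$, row $(i,\sigma)$ gives $-\sigma k(1-g_i)H+\sigma k(1-g_i)H=0$.

If $\zeta_i>0$, then $g_i=1$, so the rows $(i,+1)$ and $(i,-1)$ are opposite. They have equal weights in $y$, so every basic column gives 0 as well. The pair is therefore $(I,J)$-optimal, and $t^*\le1$ by Lemma 2.

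*Value at most $\omega$.* Let $(x,y)$ be $(I,J)$-optimal for a scenario of $\mathit{ILP}_t$ with $t\le1+k$. Put $\delta=2(1+k)/H<1$. The first constraints in (4) and (5) give
$$\|x\|,\|y\|\ge\frac{H^2-t}{H+t}\ge H-(1+k)\ge H/2\geq1.$$
For $\hat x=x/\|x\|$ and $\hat y=y/\|y\|$, the other constraints give
$$2|V|\hat x_\tau(v)\le1+\delta,\qquad 2|W|\hat y_\sigma(w)\le1+\delta .$$
Each half of $\hat x$ and $\hat y$ thus has norm at most $(1+\delta)/2$, and hence at least $(1-\delta)/2$. By (G2),
$$\hat y_\sigma^T\Gamma\hat x_\sigma\le\omega(1+\delta)^2/4 .$$

Let $A_{\sigma\tau}$ be the four parts of the basic block. Sum the primal equations with $\sigma=+1$ using the weights $\hat y_+$. Subtract the dual equations with $\tau=-1$ using the weights $\hat x_-$. After normalization the part $A_{+-}$ cancels, and
$$\hat y_+^TA_{++}\hat x_+-\hat y_-^TA_{--}\hat x_-=\frac{\hat y_+^Tb_+}{\|x\|}-\frac{\hat x_-^Tc_-}{\|y\|}.\tag{7}$$
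The right-hand side is at most $2\delta$. On the left, $\sigma A_{\sigma\sigma}\ge(1+k-t)ee^T-k\Gamma$. Therefore
$$(1+k-t)(1-\delta)^2\le k\omega(1+\delta)^2+4\delta .$$
For sufficiently small constants $\omega$ and $1/H$, this gives $t\ge1+k-\eta$. ∎

For relative errors, the cross ratio is not bounded, and no constant factor is achievable.

**Corollary 1.** *For every constant $\rho\geq1$, problem (P1) is NP-hard for canonical programs whose radii are a common multiple of the absolute values of their midpoints.*

*Proof.* Take $\omega=1/4$, an integer $k\ge40$, and a small $\varepsilon>0$. Split every basic row and column of the previous construction into two copies, indexed by $\sigma'=\pm1$ and $\tau'=\pm1$. Give the basic block the midpoints
$$M_{(i,\sigma),(j,\tau)}+1+\sigma'\tau'\Delta_{\sigma\tau}/\varepsilon,$$
and give $b_I$ and $c_J$ the midpoint $e$. Replace (4) by $e^Tx\ge1$ and $e^Tx-4|V|x_{\tau\tau'}(v)\ge0$, and change (5) likewise. Let every radius be $2\varepsilon$ times the absolute value of its midpoint. For small $\varepsilon$, the radii of the basic block lie in $[\Delta_{\sigma\tau},3\Delta_{\sigma\tau}]$.

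If the value is 1, put $x_{\tau\tau'}=\xi/4$ and $y_{\sigma\sigma'}=\zeta/4$, and use (6). The terms with $1/\varepsilon$ cancel, and all basic rows and columns give 1. Hence $t^*\le1$ by Lemma 2.

Now let the value be at most $1/4$, and suppose that an $(I,J)$-optimal pair exists for some $t\le k/6$. Put $\delta=8\varepsilon k\max(|V|,|W|)$. For small $\varepsilon$, we have $x,y\ne0$, and the right-hand side of (7) is at most 4. The nonbasic constraints give $4|V|\hat x_{\tau\tau'}(v)\le1+\delta$, and likewise for $\hat y$.

Consequently, the norms of any two quarters of $\hat x$, or of $\hat y$, differ by at most $\delta$. The terms with $1/\varepsilon$ thus contribute at most $2\delta^2/\varepsilon$ in absolute value to (7). The rest of each entry of $\sigma A_{\sigma\sigma}$ is at least $k-3t-k\Gamma_{ij}\ge k/2-k\Gamma_{ij}$. As before,
$$\tfrac k4(1-\delta)^2-\tfrac k8(1+\delta)^2-2\delta^2/\varepsilon\le4 .$$
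This fails for a sufficiently small $\varepsilon$, which can be taken inverse polynomial in the size of the instance. Hence $t^*\ge k/6$. It remains to double the radii and choose $k>12\rho$. ∎

## 4 Algorithms for (P1) and (P2)

The following bound involves neither the midpoints nor the dimensions.

**Theorem 2.** *Let the radii have finite cross ratio $\kappa$. Every solution of the decoupled system of $(I,J)$ is $(I,J)$-optimal for some scenario of $\mathit{ILP}_{1+\sqrt\kappa}$.*

*Proof.* By Lemma 1, it suffices to verify (2) for $t=1+\sqrt\kappa$.

At every vertex $v$, the number $|d_v|$ is at most the total capacity of the edges at $v$. For $v\in I\cup J$ this follows from (1a) and (1b), and for $v=o$ it is (1c). All other supplies are zero. Summing over $S$ and over $\bar S$, and using $d(S)=-d(\bar S)$, we get
$$|d(S)|\le u(S,\bar S)+2\min\{u(S),u(\bar S)\}.\tag{8}$$

We may assume $o\in S$. Regard $o$ as both an extra row and an extra column, with $x_o=y_o=1$. Write $D_{ij}=A^\Delta_{ij}$, $D_{io}=b_i^\Delta$ and $D_{oj}=c_j^\Delta$. Let $i,j$ range over the rows and columns in $S$, including $o$, and let $i',j'$ range over those in $\bar S$. Then $u(S,\bar S)=P+Q$, where
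$$P=\sum_{i,j'}|y_i|D_{ij'}|x_{j'}|,\qquad Q=\sum_{i',j}|y_{i'}|D_{i'j}|x_j| .$$
For $(i,j)\ne(o,o)$, Definition 3 gives $D_{ij}D_{i'j'}\le\kappa D_{ij'}D_{i'j}$. Hence
$$u(S)\,u(\bar S)=\sum_{(i,j)\ne(o,o)}\ \sum_{i',j'}|y_ix_jy_{i'}x_{j'}|\,D_{ij}D_{i'j'}\le\kappa PQ\le\frac\kappa4\,u(S,\bar S)^2 .$$
So $2\min\{u(S),u(\bar S)\}\le\sqrt\kappa\,u(S,\bar S)$, and (8) implies (2). ∎

### 4.1 The simple case: a given basis

**Corollary 2.** *For canonical programs with positive radii of cross ratio at most $\kappa$, problem (P1) with factor $1+\sqrt\kappa$ is solved in polynomial time by testing one linear system. If there are $\ell$ equations and free variables in total, $2^\ell$ linear systems suffice.*

*Proof.* For a canonical program, fitting pairs are nonnegative, so (1) is linear. Answer *yes* exactly when it is feasible. It is feasible if the basis is weakly optimal. If it is feasible, then $t^*\le1+\sqrt\kappa$ by Theorem 2 and Lemma 2. In the general case, enumerate the signs of the $\ell$ unrestricted entries of $(x,y)$. ∎

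Theorem 1 and Corollary 2 determine the threshold for canonical programs with positive radii. Unless P = NP, it is exactly $1+\sqrt\kappa$ for every bound $\kappa\ge1$ on the cross ratio, and exactly 2 for equal radii.

The factor 2 is also an unconditional geometric threshold. For a fixed basis, let $Z_t$ be the set of pairs that are $(I,J)$-optimal for some scenario of $\mathit{ILP}_t$. For a canonical program with equal radii, Theorem 2 places a single polyhedron between $Z_1$ and $Z_2$.

**Theorem 3.** *For every $N$ there are a canonical $2N\times2N$ program with all radii equal to 1 and a basis with the following property. If $0<\eta\le1$ and a union of convex sets lies between $Z_1$ and $Z_{2-\eta}$, then it has at least $\frac12\exp(\eta N/4)$ members.*

*Proof.* Index the rows by $(i,\sigma)$ and the columns by $(j,\tau)$, where $1\le i,j\le N$ and $\sigma,\tau=\pm1$. All of them are basic. Put $b^c=c^c=0$. Let $A^c_{(i,\sigma),(j,\tau)}$ be $N\sigma\tau$ if $i=j$, and 0 otherwise.

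For $z\in\{\pm1\}^N$, let $x(z)$ have the entry $1/N$ at each $(j,z_j)$ and 0 elsewhere. Then $(A^cx(z))_{(i,\sigma)}=\sigma z_i$. Subtracting $\sigma z_i\tau z_j$ from each entry of $A^c$ gives a symmetric matrix that annihilates $x(z)$. Thus $(\lambda x(z),\mu x(z))\in Z_1$ for all $\lambda,\mu>0$.

By Hoeffding's inequality, a fixed $z$ satisfies $|z^Tz'|>N\sqrt{\eta/2}$ for at most a fraction $2\exp(-\eta N/4)$ of all $z'$. A greedy choice therefore gives $z^1,\dots,z^K$ with $K\ge\frac12\exp(\eta N/4)$, whose pairwise inner products are at most $N\sqrt{\eta/2}$ in absolute value. Consider the pairs
$$\big(L^{k}x(z^k),\ L^{K+1-k}x(z^k)\big)\in Z_1,\qquad k=1,\dots,K.$$

Let $(x,y)$ be the midpoint of the pairs with indices $k<l$. As $L\to\infty$, both norms tend to infinity, $x/\|x\|\to x(z^l)$, and $y/\|y\|\to x(z^k)$.

Let $S$ consist of the rows with $\sigma z^l_i=-1$ and the columns with $\tau z^k_j=1$. If $z^k$ and $z^l$ agree in a fraction $\alpha$ of the coordinates, then
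$$\frac{d(S)}{\|x\|\|y\|}\to1,\qquad \frac{u(S,\bar S)}{\|x\|\|y\|}\to\alpha^2+(1-\alpha)^2\le\frac{1+\eta/2}{2}.$$
Since $(2-\eta)(1+\eta/2)/2<1$, Lemma 1 shows that $(x,y)\notin Z_{2-\eta}$ for large $L$. Hence no convex subset of $Z_{2-\eta}$ contains two of the $K$ pairs. ∎

### 4.2 The general case: the whole optimal solution set

From now on, all types of constraints and variables are allowed. Polyhedra in the $x$-space are represented as projections of linear systems in $(x,y)$.

**Corollary 3.** *Let $X$ be the set of all $x$ that solve (1) for some $y$ and some pattern. Then $X$ is a union of at most $2^{m+n}$ polyhedra, and $\mathcal S_1\subseteq X$.*

*a) If the cross ratio $\kappa$ is finite, then $X\subseteq\mathcal S_{1+\sqrt\kappa}$.*

*b) If all radii are at most $\varepsilon$, then every point of $X$ is optimal for a linear program whose data differ from the midpoints by at most $2\varepsilon$ in each entry.*

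*Proof.* For each inequality and each nonnegative variable, choose whether it belongs to the pattern. For each equation choose the sign of $y_i$, and for each free variable the sign of $x_j$. Each of the $2^{m+n}$ choices makes (1) linear.

Part a) is Theorem 2. For b), raise all radii to $\varepsilon$. This preserves (1) and makes the cross ratio at most 1. ∎

The error can be made arbitrarily small. Subdividing every interval would cost $(2/\eta)^{O(mn)}$ systems. We reduce the exponent to $O(m+n)$, the order that orthant decomposition already has.

**Theorem 4.** *Let all radii be at most $\varepsilon$, and let $0<\eta\le1$. One can construct a union $X_\eta\supseteq\mathcal S_1$ of $(2/\eta)^{O(m+n)}$ polyhedra, all of whose points become weakly optimal when $\eta\varepsilon$ is added to every radius. The running time is $(2/\eta)^{O(m+n)}$ times a polynomial in the input length.*

*Proof.* Put $\theta=1/\lceil6/\eta\rceil$. Let $\mathcal N_n$ be the set of vectors in $(\theta/n)\mathbb Z^n$ of norm at most 1. Its size is at most
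$$2^n\binom{n+n/\theta}{n}=(2/\eta)^{O(n)}.$$
Rounding towards zero shows that every vector of norm 1 is within distance $\theta$ of $\mathcal N_n$.

For each $(\xi,\zeta)\in\mathcal N_n\times\mathcal N_m$, the linear map
$$(E,\beta,\gamma)\mapsto(E\xi,\ E^T\zeta,\ \beta,\ \gamma)$$
sends the admissible deviations from the midpoints into $[-\varepsilon,\varepsilon]^{2(m+n)}$. Cover this cube by cubes of side $\theta\varepsilon$. For each small cube that meets the image, find a corresponding scenario by linear programming. This gives a list of $(2/\eta)^{O(m+n)}$ scenarios.

Use each listed scenario as the midpoint of a program with all radii equal to $3\theta\varepsilon$. Let $X_\eta$ be the union of the sets $X$ of these programs. By Corollary 3b), each point of $X_\eta$ is optimal for data within $6\theta\varepsilon\le\eta\varepsilon$ of a scenario of $\mathit{ILP}_1$.

It remains to show that $\mathcal S_1\subseteq X_\eta$. Let $(x,y)$ be $(I,J)$-optimal for a scenario $(A,b,c)$. Choose $\xi,\zeta$ within $\theta$ of $x/\|x\|$ and $y/\|y\|$; the choice is arbitrary for a zero vector. Let $(\tilde A,\tilde b,\tilde c)$ be the listed scenario from the same small cube. The entries of $A-\tilde A$ are at most $2\varepsilon$ in absolute value, so
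$$|(A-\tilde A)x|\le3\theta\varepsilon\|x\|e,\qquad |(A-\tilde A)^Ty|\le3\theta\varepsilon\|y\|e .$$
Also $|b-\tilde b|\le\theta\varepsilon e$ and $|c-\tilde c|\le\theta\varepsilon e$. Together with the optimality of $(x,y)$ and $c^Tx=b^Ty$, these bounds give (1) for the program centred at $(\tilde A,\tilde b,\tilde c)$. ∎

The widening of the zero radii cannot be avoided in general, however much the other radii are inflated.

**Example 3.** With free variables, consider
$$\min -x_3-x_4\quad\text{s.t.}\quad x_3=[-1,1]\,x_1,\quad x_4=[-1,1]\,x_2,\quad x_1+x_2=1 .$$
A scenario has an optimum only if its two uncertain coefficients coincide, and then all its feasible points are optimal. Thus
$$\mathcal S_t=\{(\lambda,\ 1-\lambda,\ a\lambda,\ a(1-\lambda)):\ \lambda\in\mathbb R,\ |a|\le t\}.$$
Every such point satisfies $x_3=(x_3+x_4)x_1$. The midpoint of two distinct points with $a=\lambda\in[0,1]$ violates this equation. Hence no finite union of convex sets lies between $\mathcal S_1$ and any $\mathcal S_t$.

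If nonlinear systems are allowed, the network gives an exact method for arbitrary radii. It reduces the scenarios to a family with $m+n$ real parameters, much as Rohn's matrices [17] do for interval equations. Put $h(z)=\max\{-1,\min\{1,z\}\}$.

**Theorem 5.** *Every weakly optimal solution is optimal for a scenario of the form*
$$A_{ij}=A^c_{ij}+\sigma_i\tau_jA^\Delta_{ij}h(\pi_i-\pi_j),\quad b_i=b^c_i-\sigma_ib^\Delta_ih(\pi_i),\quad c_j=c^c_j+\tau_jc^\Delta_jh(\pi_j),\tag{9}$$
*where $\sigma_i,\tau_j\in\{\pm1\}$ and $\pi$ has one real entry for each row and one for each column. Whether $\mathcal S_1$ meets a given rational halfspace can be decided in time $(m+n)^{O(m+n)}$ times a polynomial in the input length.*

*Proof.* Let $(x,y)$ be $(I,J)$-optimal for some scenario. Let $\sigma,\tau$ be the signs of $y,x$, with $+1$ at zero entries. Among the feasible flows in Lemma 1, minimize the sum of $f^2/(2u)$ over the edges of positive capacity.

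The constraints are affine, so the conservation equations have Lagrange multipliers $\pi_v$. Minimizing the Lagrangian edge by edge gives
$$f_{v\to v'}=u_{vv'}\,h(\pi_v-\pi_{v'}).$$
Only differences matter, so we may take $\pi_o=0$. By (3), scenario (9) satisfies all rows with $y_i\ne0$ and all columns with $x_j\ne0$.

If $y_i=0$, then $\pi_i$ affects only the $i$th primal constraint. As it runs over $\mathbb R$, the value $(Ax-b)_i$ covers $[r_i-p_i,r_i+p_i]$. By (1a), we can choose $\pi_i$ to satisfy that constraint. Columns with $x_j=0$ are handled likewise. This proves the first claim.

For the second, enumerate the patterns, the signs, and the $(m+n)^{O(m+n)}$ cells of the arrangement of hyperplanes $\pi_v-\pi_{v'}=\pm1$. On each closed cell, (9) is affine in $\pi$. We obtain a system of $O((m+n)^2)$ equations and inequalities of degree at most 2 in the $2(m+n)$ variables $(x,y,\pi)$.

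By [16], solvability of $K$ such conditions in $N$ variables can be decided in time $(2K)^{O(N)}$ times a polynomial in the bit length. ∎

## 5 Conclusions

If both complementarity and the zero duality gap are kept, ignoring the dependency between the primal and the dual costs a factor of at most $1+\sqrt\kappa$ in the radii. For equal radii the factor is 2.

For canonical programs with positive radii, this yields a polynomial test of weak optimality of a basis whose factor is optimal unless P = NP. For relative errors, no constant factor is achievable in polynomial time unless P = NP.

For arbitrary programs, the optimal solution set can be enclosed in $(2/\eta)^{O(m+n)}$ polyhedra with an error in the data of at most $\eta$ times the largest radius. In general, such an enclosure must allow crisp coefficients to move.

## References

1. S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy: Proof verification and the hardness of approximation problems. J. ACM 45 (1998).
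2. M. Bellare, P. Rogaway: The complexity of approximating a nonlinear program. Math. Program. 69 (1995).
3. G. Birkhoff: Extensions of Jentzsch's theorem. Trans. Amer. Math. Soc. 85 (1957).
4. C. Buchheim, L. T. Duer: On the feasibility of generalized inverse linear programs. arXiv:2511.04549 (2025).
5. U. Feige: A threshold of ln n for approximating set cover. J. ACM 45 (1998).
6. D. Gale: A theorem on flows in networks. Pacific J. Math. 7 (1957).
7. E. Garajová, M. Hladík: On the optimal solution set in interval linear programming. Comput. Optim. Appl. 72 (2019).
8. E. Garajová, M. Hladík: Checking weak optimality and strong boundedness in interval linear programming. Soft Comput. 23 (2019).
9. M. Hladík: Description of symmetric and skew-symmetric solution set. SIAM J. Matrix Anal. Appl. 30 (2008).
10. M. Hladík: Interval linear programming: foundations, tools and challenges. Lecture, Dagstuhl Seminar 11371 (2011).
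11. M. Hladík: Interval linear programming: a survey. In: Linear Programming – New Frontiers in Theory and Applications. Nova Science (2012).
12. W. Kahan, B. N. Parlett, E. Jiang: Residual bounds on approximate eigensystems of nonnormal matrices. SIAM J. Numer. Anal. 19 (1982).
13. W. Oettli, W. Prager: Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides. Numer. Math. 6 (1964).
14. M. Rada, M. Hladík, E. Garajová: Testing weak optimality of a given solution in interval linear programming revisited: NP-hardness proof, algorithm and some polynomial cases. arXiv:1712.00350 (2017).
15. R. Raz: A parallel repetition theorem. SIAM J. Comput. 27 (1998).
16. J. Renegar: On the computational complexity and geometry of the first-order theory of the reals, Part I. J. Symbolic Comput. 13 (1992).
17. J. Rohn: Systems of linear interval equations. Linear Algebra Appl. 126 (1989).
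18. S. M. Rump: The componentwise structured and unstructured backward errors can be arbitrarily far apart. SIAM J. Matrix Anal. Appl. 36 (2015).
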